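# Time-Sensitive Influence Maximization under Delayed Linear Thresholds: Beating 1−1/e, with Nearly Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Time-Sensitive Influence Maximization (TSIM) problem, a node activated at time $t$ is worth $ff(t)$, where $ff$ is a nonincreasing freshness function. Mohammadi, Saraee and Mirzaei proved that TSIM is NP-hard and that the greedy algorithm has ratio $1-1/e$. We show that under their Delayed Linear Threshold model with positive integer delays, the approximability is governed by the half-life $L$ of the freshness function. A randomized polynomial-time algorithm achieves $1-1/e+\Omega(1/\log^2(L+1))$ on every network. For every fixed freshness function with large finite half-life, the ratio $1-1/e+O((\log\log L)^7/\log^2L)$ is Unique-Games-hard, even on acyclic networks. The exponent 2 is therefore optimal, assuming the Unique Games Conjecture and NP ⊄ BPP.

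**Keywords:** Approximation analysis; Influence maximization; Linear threshold model; Semidefinite programming; Unique Games

## 1. Introduction

Influence maximization asks for $k$ members of a social network whose activation spreads as widely as possible [2]. When the item being spread loses value with time, late activations should count for less. Mohammadi, Saraee and Mirzaei [1] formalized this as the TSIM problem, under the Delayed Independent Cascade (DIC) and Delayed Linear Threshold (DLT) models. They proved NP-hardness and a greedy guarantee of $1-1/e$ for both.

Under the DIC model the problem contains maximum coverage, so this ratio cannot be improved by a constant unless P = NP [2,3]. Under the DLT model, influence reaches a node along a random walk, and the question is how much an algorithm can gain from this structure. We answer it in terms of the half-life $L$, the time within which freshness is guaranteed to drop by half.

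The contributions of this paper are the following.

- For positive integer delays, we give a randomized polynomial-time algorithm under the DLT model with ratio $1-1/e+\Omega(1/\log^2(L+1))$.
- For every freshness function, and with zero delays allowed, the same algorithm has ratio $1-1/e+\Omega(1/\log^2(n+1))$ on $n$ nodes.
- For each fixed freshness function with large finite half-life, we prove that $1-1/e+O((\log\log L)^7/\log^2L)$ is Unique-Games-hard.

Section 2 reviews earlier work. Section 3 states and proves the theorems. Section 4 applies them to common freshness functions, and Section 5 concludes.

## 2. Related works

Kempe et al. [2] proved the greedy guarantee for the Independent Cascade (IC) and Linear Threshold (LT) models. Chen et al. [4] and Liu et al. [5] extended it to deadlines, and Mohammadi et al. [1] and Cohen et al. [6] to general decay functions. Seddighin [7] and Zhang [8] recently reached $1-1/e-\varepsilon$ for the IC model in nearly linear time.

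Khanna and Lucier [9] beat $1-1/e$ by a constant on undirected IC networks. On unweighted undirected LT networks, Schoenebeck et al. [10] showed that greedy exceeds $1-(1-1/k)^k$ by $\Omega(1/k^3)$, and that its surplus vanishes as $k$ grows. With a deadline $L$ and positive delays, the rounding of Ageev and Sviridenko [11] applies to sampled walks and gives a surplus of order $1/L$. On the negative side, the LT problem is APX-hard [12], even on acyclic graphs [13].

Our hardness result is a reduction from Unique Games [14]. A proof of the Unique Games Conjecture has been announced [15], but we keep the hypothesis explicit.

Several tools are borrowed. The reduction follows the long-code framework of Khot et al. [16], and its cyclic test resembles that of Svensson [17]. Cutting a Gaussian rotation into short steps is an idea used by Kindler and O'Donnell [18]. The algorithm uses complex Gaussian rounding as in Goemans and Williamson [19], and a variant of the round-or-cut method [20].

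## 3. Material and methods

A network is a directed graph $G=(V,E)$ on $n$ nodes. Each edge has a rational weight $w_{uv}\ge0$ and an integer delay $d_{uv}\ge0$, with $\sum_u w_{uv}\le1$. In the DLT model, the seeds are active at time 0. A node $u$ activated at time $t$ contributes $w_{uv}$ to $v$ from time $t+d_{uv}$ on. A node becomes active when its contributions reach its uniformly random threshold.

The *reverse walk* moves from $v$ to $u$ with probability $w_{uv}$ and dies with the remaining probability. Let $t_S(v)$ be the delay accumulated by the walk from $v$ until it meets $S$. It is infinite if the walk first dies or repeats a node. The activation time of $v$ has the law of $t_S(v)$; see [2] and [1, proof of Theorem 6].

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. We use two known results.

**Theorem 1** [11,21]. Given $q\in[0,1]^V$ with $\sum q_v\le k$, one can sample in polynomial time a set of at most $k$ nodes with the following property. For every monotone submodular function, its expected value is at least that of the set containing each $v$ independently with probability $q_v$.

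For functions on a product space, $\mathsf T_\eta$ denotes averaging after each coordinate is resampled with probability $\eta$. The influence of a coordinate is the expected variance in that coordinate. If $f$ takes values in $[0,1]$, the influences of $\mathsf T_\eta f$ sum to at most $1/\eta$.

**Theorem 2** [22, Lemma 6.2], [23, Section 3]. Fix $\zeta>0$, a finite set $\Sigma$ and a law with full support on $\Sigma^M$. Let $\sigma_1,\dots,\sigma_M\in\Sigma^N$ have independent coordinates with this joint law, and let $f_t:\Sigma^N\to[0,1]$.

(a) There is $\eta>0$, independent of $N$ and the $f_t$, such that replacing each $f_t$ by $\mathsf T_\eta f_t$ changes $E\prod_t(1-f_t(\sigma_t))$ by at most $\zeta$.

(b) For each $\eta>0$ and Lipschitz $\Psi:\mathbb R^M\to\mathbb R$ there is $\theta>0$, independent of $N$ and the $f_t$, such that the following holds. Suppose all influences of the $g_t=\mathsf T_\eta f_t$ are at most $\theta$. In their multilinear expansions, replace the mean-zero functions of each coordinate by centered Gaussians with the same covariances. Then $E\Psi(g_1,\dots,g_M)$ changes by at most $\zeta$.

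### 3.1. Problem definition and properties

A freshness function is nonnegative and nonincreasing, with $ff(0)>0$. By convention $ff(\infty)=0$.

**Definition 1.** The TSIM problem under the DLT model is to maximize $PV(S)=\sum_v E[ff(t_S(v))]$ subject to $|S|\le k$.

**Definition 2.** The *half-life* of $ff$ is the least integer $L\ge1$ with $ff(t+L)\le ff(t)/2$ for all integers $t\ge0$. It is infinite if there is no such integer.

A unique game is a loopless graph in which each edge prescribes a bijection between the labels $[N]$ of its two ends. Its value is the largest fraction of edges that a labeling satisfies. A task is *Unique-Games-hard* if, for some $\zeta>0$ and every fixed $N$, distinguishing value at least $1-\zeta$ from value at most $\zeta$ reduces to it in polynomial time.

**Theorem 3.** There are absolute constants $C,L_0$ such that the following holds. Let $L\ge L_0$ be an integer, and fix a freshness function with half-life at least $L$. Under the DLT model, it is Unique-Games-hard to approximate TSIM within
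$$1-\frac1e+C\,\frac{(\log\log L)^7}{\log^2L},$$
even on acyclic networks with positive delays.

**Theorem 4.** There are an absolute constant $c>0$ and a randomized polynomial-time algorithm for TSIM under the DLT model with the following guarantee. Given the half-life $L$ and access to the values of $ff$, its expected approximation ratio on networks with positive delays is at least
$$1-\frac1e+\frac{c}{\log^2(\min(L,n)+1)}.$$
If zero delays are allowed, the bound holds with $n$ in place of $\min(L,n)$.

The two proofs are independent, and their auxiliary notation is local to each.

### 3.2. Hardness of the TSIM problem under the DLT model

Fix a small rational $\gamma>0$ and put $\Lambda=10\ln(1/\gamma)$. Choose an odd $K\asymp\gamma^{-2}$, a multiple $T\asymp\gamma^{-2}$ of 16, and a power $b\asymp T/\gamma$ of 4. Choose an integer $J\asymp\Lambda^2/\sqrt\gamma$. The constant in $b$, and then the constant in $J$, are taken large enough. Set
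$$B=60b,\qquad R=KB^{J+2},\qquad\text{so that}\quad \log R\lesssim\Lambda^3/\sqrt\gamma. \tag{1}$$

We first show that marks placed on a certain Gaussian process are avoided almost as often as Poisson marks of the same intensity. We then build a network from this process.

#### 3.2.1. The Gaussian process

A *mode* is a stationary circular complex Gaussian Markov sequence with $E Z_t\overline{Z_0}=e^{(-a+i\omega)t}$ for $t\ge0$, where
$$\gamma/R\le a\lesssim K/R,\qquad|\omega|\lesssim a/\gamma. \tag{2}$$
Let $Z$ be a finite family of independent modes.

Let $A$ be an independent stationary random walk on $\mathbb Z_M$ with uniform marginals, where $M$ is arbitrary. Its integer increment $\xi$ is distributed as the time a simple random walk needs to reach 1. By the hitting time theorem [24], a sum of $r$ increments equals $\ell$ with probability $r/\ell$ times the probability that the simple walk is at $r$ at time $\ell$. Since $T$ is even, a sum of $(T+1)r$ increments has density at most $T+1$ with respect to a sum of $r$ increments.

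A *configuration* is any pair with the law of $(Z,A)$. Given the configuration, mark each step $t$ independently with probability $s(A_{t-1},Z_{t-1},Z_t)$, for an arbitrary measurable function $s$.

A *block* of stage $j$ consists of $B^j$ consecutive steps. Its *cost* $Y\in[0,\Lambda]$ is a function of the values of $(Z,A)$ at its two ends. At stage 0 the cost is $\min(\Lambda,-\ln(1-s))$. A block made of $B$ blocks with costs $Y_1,\dots,Y_B$ has cost
$$Y'=\min\big(\Lambda,\,-\ln E[e^{-U}\mid\text{ends}]\big),\qquad U=\sum_iY_i .$$
By induction, $1-e^{-Y}$ is at most the expected number of marks in the block given its ends.

For a fixed stage $j$, write $p=B^jEs$, $\mu=EY$ and $\nu=EY^2$. We may assume $p>0$. Then
$$\mu-\nu/2\le p,\qquad E[Y\mid\text{increments of }A]\le(\Lambda+1)p. \tag{3}$$
The second bound holds because $Y\le(\Lambda+1)(1-e^{-Y})$ and each $A_t$ is uniform given the increments.

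With $\rho=U-\max_iY_i$, define
$$g=\mu-EY'/B\ge0,\qquad \delta=\Lambda g+E[\min(U,\Lambda)\rho]/B .$$
Thus $\delta$ is small when the total cost is predictable from the ends and is carried by a single block. The next lemma limits how small it can be.

**Lemma 1.** If $j<J$ and $\nu\ge\gamma p$, then $\delta\gtrsim\sqrt\gamma\,\nu$.

**Proof.** Put $\kappa=\delta/\nu$ and assume $\kappa\le\sqrt\gamma$. Measure time in blocks of stage $j$. By (1) and (2), the rescaled parameters of each mode satisfy $aB\le1$, $|\omega|\lesssim a/\gamma$ and $\ln(1/a)\le1/\gamma$.

Write $Y(I)=\sum_{i\in I}Y_i$ and $I(t,z)=(t-z,t+z]$. Put
$$\chi(d)=\min(d_+,\Lambda)^2,\qquad\psi(d)=d-1+e^{-d}\asymp\min(d^2,|d|).$$
Then $\chi(\pm d)\lesssim\Lambda\psi(d)$ and $\chi(d_1+\dots+d_r)\le r\sum\chi(d_i)$.

We will deform a configuration into its own time shift and follow the position of its most costly block.

*Step 1: costs are nearly determined by the ends.* For an interval $I$ with $|I|\le B$, let $\hat Y_I=-\ln E[e^{-Y(I)}\mid\text{ends of }I]$. Pack $\lfloor B/|I|\rfloor$ translates of $I$ into $B$ blocks. The Markov property and Jensen's inequality give $E(Y(I)-\hat Y_I)\le2g|I|$. The left side equals $E\psi(Y(I)-\hat Y_I)$. Hence
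$$E\chi\big(\pm(Y(I)-\hat Y_I)\big)\lesssim\delta|I|. \tag{4}$$

*Step 2: a path from $Z$ to its shift.* The spectral measure $\sigma$ of a mode on $[-\pi,\pi]$ is the Poisson kernel centered at $\omega$. Therefore
$$\int|x|\,d\sigma\lesssim|\omega|+a\ln(1/a)\lesssim a/\gamma .$$
Let $\varphi\in[-\pi,\pi]$ be $Tx$ modulo $2\pi$, and let $\vartheta=\arctan\sqrt{|\sin\varphi|}$. Consider the unit vectors
$$u_0=(1,0),\quad u_1=(\cos\vartheta,\sin\vartheta),\quad u_2=(e^{i\varphi}\cos\vartheta,\,-i\,\mathrm{sgn}(\varphi)\sin\vartheta),\quad u_3=e^{i\varphi}u_0 .$$
Consecutive inner products are real and equal to $1-O(|\varphi|)$. Join consecutive vectors by constant-speed arcs in their real span. This defines $u_\lambda(x)$ for $\lambda\in[0,3]$. Call $[0,1]$, $[1,2]$ and $[2,3]$ the *sides*.

Let $Z^\lambda_t$ be the value at $e^{itx}u_\lambda(x)$ of a standard complex Gaussian process indexed by $L^2(\sigma;\mathbb C^2)$. Do this independently for all modes, and independently of $A$. Each $Z^\lambda$ has the law of $Z$, and $Z^3_t=Z^0_{t+T}$.

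If $\lambda,\lambda'$ lie on one side, then $\langle u_\lambda,u_{\lambda'}\rangle$ is real, so $Z^\lambda+Z^{\lambda'}$ and $Z^\lambda-Z^{\lambda'}$ are independent. In each mode, $E|Z^\lambda_t-Z^{\lambda'}_t|^2\lesssim|\lambda-\lambda'|^2aT/\gamma$. By the choice of $b$,
$$E|Z^\lambda_t-Z^{\lambda'}_t|^2\le ab|\lambda-\lambda'|^2/2 . \tag{5}$$

Let $Y^\lambda$ denote the costs in $(Z^\lambda,A)$. Let $Y^4$ denote the costs in $(Z^3,A^+)$, where $A^+_t=A_{t+T}$. Then $Y^4_i=Y^0_{i+T}$.

*Step 3: short moves along a side.* We claim that if $\lambda,\lambda'$ lie on one side and $z$ is a positive integer with $b|\lambda-\lambda'|^2\le z\le9b$, then
$$E\chi\big(Y^\lambda(I(t,z))-Y^{\lambda'}(I(t,3z))\big)\lesssim\delta z. \tag{6}$$

Take $t=0$, $\mathcal E=\{\pm z,\pm3z\}$ and $\mathcal O=\{0,\pm2z,\pm4z\}$. In one mode, the covariance of $Z_{\mathcal E}$ given $Z_{\mathcal O}$ is $\tanh(az)$ times the identity. Let $H^\pm=(Z^\lambda_{\mathcal E}\pm Z^{\lambda'}_{\mathcal E})/2$. By (5), the covariance of $H^-$ has trace at most $az/2\le\tanh(az)$.

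By the Schur complement criterion, the covariance matrix of $(Z_{\mathcal E},Z_{\mathcal O})$ stays positive semidefinite when $\mathrm{Cov}(H^-)$ is subtracted from its first block. We can therefore draw a Gaussian vector $O$, with $(H^+,O)$ independent of $H^-$, so that both $(Z^\lambda_{\mathcal E},O)$ and $(Z^{\lambda'}_{\mathcal E},O)$ have the law of $(Z_{\mathcal E},Z_{\mathcal O})$. Complete these to copies $Z',Z''$ of $Z$, in all modes and independently of $A$.

Now $Z^\lambda$ and $Z'$ agree at $\pm z$, the copies $Z'$ and $Z''$ agree at $\pm2z$, and $Z''$ and $Z^{\lambda'}$ agree at $\pm3z$. Apply (4) to both copies on each of these three intervals. Since costs are nonnegative, (6) follows.

*Step 4: shifting $A$.* With $h=T/16$, we claim
$$E\chi\big(Y^3(I(t,h))-Y^4(I(t,3h))\big)\lesssim\Lambda\delta T+\Lambda^2p. \tag{7}$$

Let $A^{(r)}$ equal $A$ before time $r$ and $A^+$ from time $r$ on. Choose $r_1$ uniformly in $(t-3h,t-h]$ and $r_2$ uniformly in $(t+h,t+3h]$. Let $U_l$ be the total cost of $I(t,3h)$ in $(Z^3,A^{(r_l)})$, and let $Y^*$ be the cost of block $r_1$ when $l=1$. The two spliced paths agree at the ends of $I(t,3h)$, and
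$$Y^3(I(t,h))-Y^4(I(t,3h))\le U_2-U_1+Y^* .$$

On this interval, $A^{(r_l)}$ has a density $\Delta_l$ with respect to $A$. Under the law of $A$, this density is an average of $2h$ independent functions of the increments, each with mean 1 and values in $[0,T+1]$. Thus $Ee^{\Delta_l}\lesssim1$, and the spliced path has $\Delta_l>\Lambda$ with probability $O(e^{-\Lambda/2})=O(\gamma^5)$.

These exceptional events depend only on the increments and on $r_1,r_2$. By (3), they contribute $O(\gamma^5\Lambda^2pT)=O(\Lambda^2p)$ to (7). Outside them, (4) bounds the contribution of $U_2-U_1$ by $O(\Lambda\delta T)$. Finally, $E\chi(Y^*)\lesssim\Lambda^2p$ by (3). This proves (7).

*Step 5: following the most costly block.* Put $\alpha=\max_{i\in I(0,b)}Y^0_i$. Let $t_\lambda$ be the first position of the maximum of $Y^\lambda$ on $I(0,30b)$, and let $\rho_\lambda$ be the sum of the other costs on that interval. We have
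$$\sum_{i\in I(0,b)}(Y^0_i)^2-\alpha^2\le\alpha\rho_0 ,$$
so $E\alpha^2\ge2b\nu-B\delta\ge b\nu$. Let $P^*$ be the probability measure with density proportional to $\alpha^2$.

Call $\lambda\in[0,3]\cup\{4\}$ *good* if $Y^\lambda(I(0,27b))\ge\alpha/2$ and $\rho_\lambda\le\alpha/8$. The first condition always holds for $\lambda=4$. For other $\lambda$, applying (6) with $z=b,3b,9b$ shows that its failure contributes $O(\delta b)$ to $E\alpha^2$. If only the second condition fails, then
$$\alpha^2\le16\min\big(Y^\lambda(I(0,30b)),\Lambda\big)\rho_\lambda ,$$
which also has expectation $O(\delta b)$. So each $\lambda$ is good with $P^*$-probability $1-O(\kappa)$.

For good $\lambda$, the position $t_\lambda$ lies in $I(0,27b)$ and has cost at least $3\alpha/8$. Cover $I(0,27b)$ by $O(b/z)$ intervals $I(t,z)$ centered in it, where $z\le b$. If $\lambda,\lambda'$ are good and $|t_\lambda-t_{\lambda'}|>4z$, then the difference in (6) is at least $\alpha/4$ for one of these intervals. Hence, for $\lambda,\lambda'$ on one side,
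$$P^*(|t_\lambda-t_{\lambda'}|>4z)\lesssim\kappa\qquad\text{when }b|\lambda-\lambda'|^2\le z\le b. \tag{8}$$

The same argument with (7) and $\nu\ge\gamma p$ gives $P^*(|t_3-t_4|>T/4)\lesssim\Lambda\kappa+\Lambda^2\gamma$. When 0 and 4 are good, $t_4=t_0-T$. For small $\gamma$ we conclude that
$$E^*\min(|t_0-t_3|,T)\ge T/2. \tag{9}$$

*Step 6: chaining.* Write $b=4^r$ and $z_l=b/4^l$. Let $D_l$ be the sum of $E^*\min(|t_\lambda-t_{\lambda'}|,4z_l,T)$ over the dyadic intervals $[\lambda,\lambda']\subset[0,3]$ of length $2^{-l}$. The triangle inequality and (8) give
$$D_l\le D_{l+1}+O\big(\kappa2^l\min(z_l,T)\big),\qquad D_r\le12\sqrt b .$$
Summing yields $D_0\lesssim\kappa\sqrt{bT}+\sqrt b$. By (9), $D_0\ge T/2$. Since $\sqrt b=O(\sqrt\gamma\,T)$, we obtain $\kappa\gtrsim\sqrt{T/b}\asymp\sqrt\gamma$. □

**Lemma 2.** Run a configuration through $K$ consecutive phases whose lengths are independent of it and have mean $R/K$. In phase $c$, mark steps using a function $s_c$. If $\bar s=K^{-1}\sum_cEs_c$, then
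$$P(\text{no mark})\ge\exp\big(-(1+2\gamma)R\bar s\big)-\gamma .$$

**Proof.** We first show that each marking function has a stage $j\le J$ with $\mu\le(1+\gamma)p$.

Put $d=U-Y'$. Then $E[d\mid\text{ends}]\ge0$, $Ed=Bg$ and $E\psi(d)\le Bg$. Considering separately the cases $U\le2\Lambda$ and $U>2\Lambda$, we get
$$\sum_iY_i^2+\min(U,\Lambda)\rho\le\min(U^2,2\Lambda U)\le Y'^2+2Y'd+O(\Lambda\psi(d)).$$
Taking expectations gives $\nu+\delta\le EY'^2/B+C_1\Lambda g$ for an absolute constant $C_1\ge1$.

Let $q_j=(\nu-C_1\Lambda(\mu-p))/p$, evaluated at stage $j$. The last inequality says that $q_{j+1}-q_j\ge\delta/p$. While $\mu>(1+\gamma)p$, (3) gives $\nu\ge2\gamma p$ and $|q_j|\lesssim\Lambda\nu/p$. Lemma 1 then yields
$$q_{j+1}-q_j\gtrsim\frac{\sqrt\gamma}{\Lambda}\,(\gamma+|q_j|).$$
Every $O(\Lambda/\sqrt\gamma)$ stages, the quantity $\gamma+|q_j|$ halves if $q_j$ stays negative, and doubles if $q_j\ge0$. But $|q_j|\lesssim\Lambda^2$ by (3). This can last only $O(\Lambda^2/\sqrt\gamma)$ stages, which proves the assertion.

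Now condition on the phase lengths. Tile each phase by blocks of the stage just found for it, leaving fewer than $B^J$ single steps. Merge the steps into these blocks one stage at a time. By the Markov property, a round of merging without the cap $\Lambda$ preserves $E\exp(-\sum Y)$. Applying the caps raises it by at most $e^{-\Lambda}$. Hence, for the final blocks,
$$P(\text{no mark})\ge E\exp\Big(-\sum Y\Big)-(J+1)e^{-\Lambda}.$$
By (3), phase $c$ has expected cost at most $\big((1+\gamma)R/K+(\Lambda+1)B^J\big)Es_c\le(1+2\gamma)(R/K)Es_c$. Jensen's inequality finishes the proof. □

#### 3.2.2. The reduction

**Proof of Theorem 3.** Take $\gamma\asymp(\log\log L)^6/\log^2L$ with a large constant, so that (1) gives $L\ge10R/\gamma$. Some $t$ has $ff(t+L-1)>ff(t)/2$. Split $[t+1,t+L-1]$ into $\lceil1/\gamma\rceil$ intervals of length at least $R$. One of them gives $t^*\ge1$ with
$$ff(t^*+R)\ge(1-\gamma)ff(t^*)>0 .$$

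*The coordinate chain.* A step of this chain on $\mathbb Z_K$ has two parts. The *drift* adds 1 with probability $K/R$. The *noise* then adds each $d$ with $1\le|d|<K/2$ with probability $\gamma K/(Rd^2)$, and otherwise adds 0. The chain starts from the uniform law. Let $\sigma_t\in\Sigma$ be the pair of positions before and after the $t$-th drift. The sequence $(\sigma_t)$ has full support, and $P(\sigma_t=(0,1))=1/R$.

The character of frequency $1\le l<K/2$ has eigenvalue
$$e^{-a+i\omega}=\Big(1+\frac KR(e^{2\pi il/K}-1)\Big)\Big(1-\frac{2\gamma K}R\sum_{1\le d<K/2}\frac{1-\cos(2\pi ld/K)}{d^2}\Big).$$
The terms with $d\le K/(2l)$ give $a\ge4\gamma l/R$. Also $|\omega|\lesssim l/R$ and $a\lesssim K/R$. So (2) holds.

*The network.* Take a unique game with $N$ labels. A *type* is a tuple $(c,\ell,v,\sigma)$ consisting of a phase $c\in[K]$, a layer $\ell\in[M]$, a game vertex $v$ and $\sigma\in\Sigma^N$. A transition between types does three things:

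1. It increases $c$ by 1 with probability $K/R$.
2. It increases $\ell$ by $\xi$ and moves $v$ by $\xi$ random-walk steps in the game, permuting the coordinates along the edges.
3. It advances the $N$ coordinate chains independently.

The chain of types dies when $c>K$ or $\ell>M$. It starts with $c=1$, uniform $\ell$ and stationary $(v,\sigma)$. Choose the constant $M$ so that it runs out of layers with probability at most $\gamma$.

For each type, create a number of *relay* nodes proportional to the stationary probability of $(v,\sigma)$. Let there be $N_0$ relays in total. Choose edges of delay 1 so that the reverse walk follows the chain of types and picks a uniform relay of each type.

Add $N_1\ge2N_0ff(0)/(\gamma ff(t^*))$ *customers*. Their reverse walks enter the initial law along edges of delay $t^*$. Set $k=N_0/R$.

The network is acyclic because layers increase, and it is built in polynomial time. The relays and the seeded customers contribute at most $\gamma N_1ff(t^*)$ to $PV$.

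*Completeness.* Suppose a labeling satisfies a $1-\gamma/M$ fraction of the edges. Seed the $k$ relays in which the coordinate indexed by the label of $v$ equals $(0,1)$. Except with probability $2\gamma$, the walk uses only satisfied edges and does not run out of layers. This coordinate then follows a single coordinate chain.

The total length of the phases has mean $R$ and standard deviation $O(\gamma R)$. Consider the first $R$ steps, or all steps if there are fewer. Let $n_1$ be the number of drifts that move, and let $n_2$ be the total absolute noise displacement. Then
$$E\min(K,n_1)\ge(1-O(\gamma))K,\qquad En_2\lesssim\gamma\Lambda K .$$
The net displacement is at least $n_1-n_2$, and noise crosses at most $n_2$ edges of the cycle. So drifts cross at least $\min(K,n_1)-2n_2$ distinct edges. Since the start is uniform, they cross $(0,1)$ with probability $1-O(\gamma\Lambda)$. Hence
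$$PV\ge(1-O(\gamma\Lambda))N_1ff(t^*).$$

*Soundness.* Fix any $k$ seeds. Let $f_{c,\ell,v}(\sigma)$ be the seeded fraction of the relays of a type. Its mean, for uniform $c,\ell$ and stationary $v,\sigma$, is at most $1/R$. The walk misses the seeded relays with probability $E\prod(1-f)$, the product being over its at most $M$ types.

Take $\eta,\theta$ from Theorem 2 with accuracy $\gamma/R$. Here $\Psi$ is either the product $\prod(1-g_t)$ or a single $g_t$, with each argument clipped to $[0,1]$. Choose $0<\theta'\le\theta$ with $M^2\sqrt{\theta'/(\eta\theta)}\le\gamma$. The *list* of $v$ consists of the labels with influence above $\theta'$ in some $\mathsf T_\eta f_{c,\ell,v}$. It has size at most $H=KM/(\eta\theta')$.

Sample in advance a stationary game walk $v_1,\dots,v_M$, one vertex per layer, and identify labels along it. For $\ell<\ell'$, the lists of $v_\ell$ and $v_{\ell'}$ meet with probability at most $4H^2$ times the value of the game. To see this, let each vertex use one of two rules with equal probability. It either takes a random label from its own list, or walks $\ell'-\ell-1$ steps and pulls back a random label from the list it reaches. Thus, if the value of the game is a small enough constant, all $M$ lists are disjoint with probability at least $1-\gamma$.

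Condition on the game walk. In each function $\mathsf T_\eta f_{c,\ell,v_\ell}$, average out the coordinates with influence above $\theta$. There are at most $1/(\eta\theta)$ of them.

If the lists are disjoint, this changes the expected product by at most $\gamma$. Indeed, the change in one factor is orthogonal to all functions that ignore the averaged coordinates. Every other factor is within $\sqrt{\theta'/(\eta\theta)}$ of such a function in $L^2$.

Now apply Theorem 2(b), for fixed phase lengths and layers. We obtain $[0,1]$-valued functions $F_{c,\ell}$ of the Gaussian version of $\sigma_t$. They do not depend on the phase lengths or on the layers visited. Their means differ from the original ones by at most $\gamma/R$.

The positions and the pairs $\sigma_t$ alternate in a Markov chain. Its conditional expectations are linear maps between the spaces of functions of one variable, so its Gaussian version is also Markov. The Gaussian versions of the characters of the positions are independent modes $Z$ satisfying (2). Given $Z$, the factors $F$ are independent, and the $t$-th has conditional law depending only on $Z_{t-1},Z_t$.

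Finally, let the layers wrap around modulo $M$, which only adds marks. We are then in the setting of Lemma 2. The average of $\bar s$ over game walks is at most $(1+\gamma)/R$. By Jensen's inequality, the walk misses the seeds with probability at least $1/e-O(\gamma)$. Hence
$$PV\le(1-1/e+O(\gamma))N_1ff(t^*).$$

The ratio between the two cases is $1-1/e+O(\gamma\Lambda)$, and $\gamma\Lambda\lesssim(\log\log L)^7/\log^2L$. □

### 3.3. Approximation algorithm for the TSIM problem

If independent rounding achieves little more than $1-1/e$, then a typical relevant walk must meet the optimal seeds exactly once. We use this to compute *clocks*, which are vectors that rotate at a prescribed speed along the walk. Combining logarithmically many clocks lets us space the seed probabilities more evenly than independent rounding does.

Write $\varrho=1-1/e$. We choose absolute constants in this order: a large integer $Q$, a small negative power $m$ of $Q$, a much smaller negative power $\varepsilon$ of $Q$, a small $c_1>0$, and a large integer $C_0$. Put
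$$\tau=\min(C_0L^2,n),\qquad\gamma=c_1/\log^2(\tau+1),\qquad\gamma'=\gamma/\varepsilon .$$
If zero delays are allowed, take $\tau=n$. Let $R$ be the least power of $Q$ with $R\ge\tau/\gamma$. Put $D_j=Q^j$, and define $J$ by $D_J=mR$. Note that $J\sqrt{\gamma'}\to0$ as $c_1\to0$, uniformly in $\tau$.

#### 3.3.1. Windows and slots

Choose a uniform node and a uniform $\theta\in(0,ff(0))$. Run the reverse walk from that node. The *window* $W$ consists of the nodes before the first repetition whose accumulated delay $t$ satisfies
$$ff(t)\ge\theta>ff(t+C_0L^2).$$
If $\tau=n$, omit the second inequality. A window is a consecutive stretch of at most $\tau$ distinct nodes.

Let $\mathcal W$ be $n\,ff(0)$ times the law of $W$, and put $f(S)=\mathcal W(W\cap S\ne\emptyset)$. Looking at the first seed on the walk gives
$$(1-2^{-C_0L})PV\le f\le PV .$$
For large $C_0$ we have $2^{-C_0L}\le\gamma/2$. It therefore suffices to achieve ratio $\varrho+\gamma$ for $f$.

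By trying polynomially many scalings of $\mathcal W$, assume that a maximizer $S^*$ of $f$ has $1\le f(S^*)\le1+\gamma$. Let $y^*$ be its indicator vector. Write $y(W)=\sum_{v\in W}y_v$ and $|y|=\sum_vy_v$.

First maximize the concave function $\Pi(y)=\int(1-e^{-y(W)})\,d\mathcal W$ over $y\ge0$ with $|y|\le k$. Theorem 1 with $q_v=1-e^{-y_v}$ achieves $\Pi(y)$. This suffices unless
$$\Pi(y)\le\varrho+2\gamma\qquad\text{for all such }y, \tag{10}$$
which we assume from now on.

Let $\mathcal P$ be the convex set of $y\in[0,1]^V$ with $|y|\le k$ and $\int\min(1,y(W))\,d\mathcal W\ge1$. It contains $y^*$. Fix $x\in\mathcal P$ and give each node $v$ an ordered list of $\lfloor Rx_v\rfloor$ *slots*. A window has between $R(x(W)-\gamma)$ and $Rx(W)$ slots. Call it *long* if it has more than $t_0=\varepsilon R$ slots.

For $u\ge0$ we have $1-e^{-u}-\varrho\min(1,u)\gtrsim\min(u,|1-u|,1)$. So (10) implies
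$$\int_{\text{not long}}x(W)\lesssim\gamma,\qquad\int_{\text{long}}\min(|1-x(W)|,1)\lesssim\gamma',\qquad\mathcal W(\text{long})=1+O(\gamma'). \tag{11}$$

Draw a window conditioned on being long, and list its slots as $X_0,X_1,\dots$. Continue the list by following the reverse walk past the end of the window, allowing repetitions. If the walk meets no further slot, restart it at a fixed node that has slots.

Longness is decided when $X_{t_0}$ is reached. Hence $(X_t)_{t\ge t_0}$ is a homogeneous Markov chain on the slots, even given its past. Call its kernel $P$. By (11), the expected number of times $t<R$ that lie past the end of the window is $O(\gamma'R)$.

For a set $\mathcal A$ of slots, let $H_{\mathcal A}(a,\ell)$ be the probability that one of the first $\ell$ states of this chain, started at $a$, lies in $\mathcal A$.

**Lemma 3.** Let $t_0\le s_0<r$. Let $N$ be the number of visits to $\mathcal A$ during $[s_0,r)$, plus any nonnegative integer known at time $s_0$. Put $H_s=H_{\mathcal A}(X_s,r-s)$. Then
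$$H_s-H_{s+1}=1_{\mathcal A}(X_s)-q_s-M_s,\qquad E\sum_{s_0\le s<r}(q_s+M_s^2)\le3E|N-1|,$$
where $q_s\ge0$ and $M_s=H_{s+1}-E_sH_{s+1}$. Here $E_s$ denotes expectation given the history up to time $s$.

**Proof.** The identity holds with $q_s=1_{\mathcal A}(X_s)E_sH_{s+1}$. The quantity $E\sum q_s$ counts visits that are followed by another visit, so it is at most $E|N-1|$.

For $v(h)=h(1-h)$,
$$E_sM_s^2=v(E_sH_{s+1})-E_sv(H_{s+1})\le v(H_s)+q_s-E_sv(H_{s+1}).$$
Sum this over $s$. It remains to see that $Ev(H_{s_0})\le P(N\ne1)$. Use $v(h)\le1-h$ when the added integer is zero, and $v(h)\le h$ otherwise. □

#### 3.3.2. Computing clocks

Put $\beta_j=(D_j/R)^{1/4}$ and $\eta_j=\gamma'+\beta_j$.

**Lemma 4.** Under (10), one can find in randomized polynomial time a point $x\in\mathcal P$ and complex unit vectors $F_j(a)$, for its slots $a$ and $1\le j\le J$, such that for uniform $t\in[t_0,R)$,
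$$E\big\|F_j(X_{t+d})-e^{2\pi id/D_j}F_j(X_t)\big\|^2\lesssim\eta_j\qquad(0\le d\le2D_j).$$

**Proof.** For each $x\in\mathcal P$ we define a convex set $\mathcal P_x\subseteq\mathcal P$ that contains $y^*$. We show that clocks can be built if $x\in\mathcal P_x$, and then we find such an $x$.

*An affine bound.* For a slot $a$ of node $v$, write $y_a=y_v/(Rx_v)$. Form a random set $\mathcal A$ by choosing at most one slot of each $v\in S^*$, each slot $a$ with probability $y^*_a$. For $r\le R$, let $N_r$ count the visits to $\mathcal A$ before time $r$. Define the affine function
$$\ell_r(y)=\int_{\text{not long}}y(W)+\mathcal W(x(W)>2)+\int_{\text{long},\,x(W)\le2}\Big(y(W)-\sum_{t<r\text{ inside }W}y_{X_t}\Big).$$
If a long window meets $S^*$ and $N_r=0$, then it contains a seed that is not counted by $N_r$. Therefore
$$1\le f(S^*)\le\ell_r(y^*)+\mathcal W(\text{long})\,P(N_r\ge1).$$
Since $|N_r-1|=N_r+1-2\cdot1[N_r\ge1]$, we get $E|N_r-1|\le U_r(y^*)$, where
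$$U_r(y)=E\sum_{t<r}y_{X_t}+1-\frac{2(1-\ell_r(y))}{\mathcal W(\text{long})}.$$
This function is affine, and its coefficients do not depend on $S^*$. By (11),
$$U_r(x)\lesssim\gamma'+1-r/R. \tag{12}$$

*The convex set.* Fix $j$, and write $D=D_j$, $\beta=\beta_j$ and $w=\lceil\beta R\rceil\ge2D$. Let $\bar U$ be the average of $U_r$ over $r\in(R-2w,R]$.

Divide $[t_0,R)$ into $O(1/\beta)$ intervals $I$ of length at most $w$. Discard those whose first point $t_I$ exceeds $R-3w$. They contain an $O(\beta)$ fraction of the times. For each remaining $I$, let $h_I(a)$ be the average of $H_{\mathcal A}(a,\ell)$ over $\ell\in(R-t_I-2w,\,R-t_I-w]$.

For $t\in I$ and $d\le2D$, put
$$z=h_I(X_t)-h_I(X_{t+d})-\sum_{t\le s<t+d}1_{\mathcal A}(X_s).$$
Apply Lemma 3 with $s_0=t_0$, $N=N_r$ and $r=t+\ell\in(R-2w,R]$. It shows that $z$ is the average over $w$ values of $r$ of $-\sum_{t\le s<t+d}(q_s+M_s)$, plus an error of size at most $d/w$. Each pair $(r,s)$ occurs for at most $d$ values of $t$.

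Use $|e^{2\pi iz}-1-2\pi iz|\lesssim\min(|z|,z^2)$, bounding the $q$ terms linearly and the other terms quadratically. With discarded times counted as zero, orthogonality of martingale differences gives
$$E|e^{2\pi iz}-1-2\pi iz|\lesssim\frac DR\,\bar U(y^*)+\frac{D^2}{w^2}\le\frac DR\big(\bar U(y^*)+\beta\big). \tag{13}$$

Define $\mathcal P_x$ as the set of $y\in\mathcal P$ for which the following objects exist. For every $j$ and remaining $I$, there are a Hermitian positive semidefinite matrix $K_I$ with unit diagonal and numbers $\bar h_I(a)\in[0,1]$. For every $j$ and $d\le2D$, they must satisfy
$$E\big|K_I(X_t,X_{t+d})-1-2\pi i\big(\bar h_I(X_t)-\bar h_I(X_{t+d})-\tilde y\big)\big|\le C_2\frac DR\big(\bar U(y)+\beta\big). \tag{14}$$
Here $I$ is the interval containing $t$, discarded times count as zero, and $C_2$ is the constant in (13). Also
$$\tilde y=E\Big[\sum_{t\le s<t+d}y_{X_s}\,\Big|\,X_t,X_{t+d}\Big],$$
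which is linear in $y$.

These constraints form a semidefinite program of polynomial size. The point $y^*$ is feasible: take $K_I(a,a')=E_{\mathcal A}e^{2\pi i(h_I(a)-h_I(a'))}$ and $\bar h_I=E_{\mathcal A}h_I$. Since the number of visits is an integer, (13) and Jensen's inequality give (14).

*Clocks when $x\in\mathcal P_x$.* Now $\tilde y=d/R$. By the Schur product theorem,
$$\Gamma_I(a,a')=\exp\Big(\frac RD\big[K_I(a,a')-1-2\pi i(\bar h_I(a)-\bar h_I(a'))\big]\Big)$$
is the Gram matrix of unit vectors $F_I(a)$. The expression inside the modulus in (14) has nonpositive real part, and $|e^\zeta-1|\le|\zeta|$ when $\mathrm{Re}\,\zeta\le0$. So (12) and (14) give
$$E\big\|F_I(X_{t+d})-e^{2\pi id/D}F_I(X_t)\big\|^2\lesssim\gamma'+\beta. \tag{15}$$
For discarded intervals we use arbitrary unit vectors.

It remains to remove the dependence on $I$. Let $\pi_I(a)=P(t\in I\mid X_t=a)$, and set
$$F_j(a)=\bigoplus_I\sqrt{\pi_I(a)}\,F_I(a).$$
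By the Markov property, $E\,\pi_I(X_t)\pi_I(X_{t+d})=E\,1[t\in I]\,\pi_I(X_{t+d})$. Shifting $t$ by $d$ shows that both this quantity and $E\pi_I(X_{t+d})^2$ equal $E\pi_I(X_t)^2+O(d/R)$. Hence $E(\pi_I(X_t)-\pi_I(X_{t+d}))^2\lesssim D/R$, and
$$\sum_IE\Big(\sqrt{\pi_I(X_t)}-\sqrt{\pi_I(X_{t+d})}\Big)^2\le\sum_IE|\pi_I(X_t)-\pi_I(X_{t+d})|\lesssim\frac1\beta\sqrt{\frac DR}=\beta .$$
Together with (15), this is the required bound.

*Finding $x$.* Start anywhere in $\mathcal P$, and repeatedly replace $x$ by its Euclidean projection $y$ on $\mathcal P_x$. Since $y^*\in\mathcal P_x$,
$$\|y-y^*\|^2\le\|x-y^*\|^2-\|x-y\|^2 .$$
For any inverse polynomial $\zeta$, some round among the first $n/\zeta^2+1$ has $\|x-y\|\le\zeta$. We build the clocks for that $x$ from the solution certifying $y$.

All coefficients are polynomially bounded, as is the total mass of $\mathcal W$. So the distance between $x$ and $y$ adds only an inverse-polynomial error to (15). The kernel $P$ is found by solving linear equations. The integrals, and the law of $X_{t_0}$ in total variation, are estimated by sampling to inverse-polynomial accuracy, uniformly over the bounded variables. Relaxing the constraints by this accuracy keeps $y^*$ feasible with high probability. The convex programs are solved to inverse-polynomial accuracy as well. All these errors can be made negligible compared with $\gamma$, and we omit them below. □

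#### 3.3.3. Rounding the clocks

Take independent standard complex Gaussian vectors $g_j$, and set
$$\Phi_j(a)=\big\lfloor D_j\arg\langle F_j(a),g_j\rangle/2\pi\big\rfloor\in\mathbb Z_{D_j}.$$
Call a slot $a$ a *tick* if there are integers $z_0=0,z_1,\dots,z_J$ with
$$z_j\equiv\Phi_j(a)\pmod{D_j},\qquad0\le z_j-z_{j-1}<D_{j-1}\qquad(1\le j\le J).$$
Each successive condition holds with probability $1/Q$. So every slot is a tick with probability $1/D$, where from now on $D=D_J=mR$.

**Lemma 5.** For uniform $t\in[t_0,R)$, the probability that none of $X_t,\dots,X_{t+D-1}$ is a tick is $O(\eta)$, where
$$\eta=1/Q+Qm^{1/8}+QJ\sqrt{\gamma'} .$$

**Proof.** At a cost of $O(m)$, take $t$ uniform in $[t_0,R-2D)$. Put $p_{J+1}=t$. For $j=J,\dots,1$, let $u_j\in[0,D_j)$ be the residue of $-\Phi_j(X_{p_{j+1}})$, and put $p_j=p_{j+1}+u_j$. We show that $p=p_1$ is usually the time of a tick.

The law of $\Phi_j$ is invariant under adding a constant. Hence the $u_j$ are independent and uniform. They are also independent of $t$, the path and all differences $\Phi_j(a)-\Phi_j(a')$. In particular, $p<t+D$ with probability at least $1-2/Q$.

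Let $\Delta_j$ be a residue of least absolute value of
$$\Phi_j(X_p)-\Phi_j(X_{p_{j+1}})-(p-p_{j+1})\pmod{D_j}.$$
Condition on all the $u$'s. The lag $p-p_{j+1}<2D_j$ is then fixed, and $p_{j+1}$ is uniform on at least half of $[t_0,R)$. So Lemma 4 applies to this pair.

For unit vectors $F,F'$, the angle between $\langle F,g\rangle$ and $\langle F',g\rangle$ is $O(|\langle F-F',g\rangle|/|\langle F,g\rangle|)$. Since $E|\langle F,g\rangle|^{-7/4}<\infty$, Hölder's inequality bounds its $L^{3/2}$ norm by $O(\|F-F'\|)$.

Thus $\Delta_j$ arises by unbiased rounding from a variable with $L^{3/2}$ norm $O(\sigma_j)$, where $\sigma_j=D_j\sqrt{\eta_j}$. This gives $P(\Delta_j\ne0\mid u)\lesssim\sigma_j$, and $P(|\Delta_j|>\ell\mid u)\lesssim(\sigma_j/\ell)^{3/2}$ for $\ell\ge1$. Consequently
$$\sum_{\ell\ge1}\max_uP(|\Delta_j|\ge\ell\mid u)\lesssim\sigma_j. \tag{16}$$

Take $z_j=p-p_j+\Delta_j$, which is congruent to $\Phi_j(X_p)$. Then $z_1=\Delta_1$, and $z_j-z_{j-1}=u_{j-1}+\Delta_j-\Delta_{j-1}$ for $j\ge2$. The first tick condition fails with probability $O(\sigma_1)$.

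For $j\ge2$, the distance from $u_{j-1}$ to the integers outside $[0,D_{j-1})$ takes each value with probability at most $2/D_{j-1}$. By (16), the $j$-th condition fails with probability $O((\sigma_j+\sigma_{j-1})/D_{j-1})$. The total is $O(Q\sum_j\sqrt{\eta_j})=O(\eta)$. □

Our order of choosing the constants makes $\eta$ as small an absolute constant as we wish. The requirement that $J\sqrt{\gamma'}$ be small is the source of the exponent 2.

Let $\mathcal T$ be the set of ticks. Define
$$\phi(a)=\frac1D\sum_{\ell=1}^DH_{\mathcal T}(a,\ell),\qquad\xi=\phi-P\phi,\qquad\lambda_a=\frac1R+m\,\xi(a). \tag{17}$$
Let $\pi(a)$ be the expected number of visits to $a$ during $[t_0,R)$, and let $\bar\lambda=\sum_a\pi(a)\lambda_a$.

**Algorithm 1. Time-sensitive clock rounding**

*Input:* $G,k,ff,L$. *Output:* a set of at most $k$ seeds.

For each scaling of $\mathcal W$, perform steps 1–4. Abandon the scaling if a program is infeasible or the bound on the number of projections is exceeded.

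1. Maximize $\Pi$, and round $q_v=1-e^{-y_v}$ by Theorem 1.
2. Compute $x$ and the clocks by Lemma 4.
3. Draw the ticks, compute $\lambda$ by (17), and put $\lambda'=\lambda/\max(\bar\lambda,|\lambda|/k)$.
4. Round $q_v=1-\prod_{a\text{ slot of }v}(1-\lambda'_a)$ by Theorem 1.

Return the best set found, as estimated by Monte Carlo simulation.

**Proof of Theorem 4.** We show that under (10), step 4 achieves $\varrho+\Omega(m)$ in expectation. Sums over $t$ range over $[t_0,R)$. We write $o(1)$ for terms that vanish as $\varepsilon,\gamma'\to0$ with $Q$ and $m$ fixed.

*The total weight on a path varies little.* At a tick, $\xi\in[0,1]$. At any other slot, $\xi=-PH_{\mathcal T}(\cdot,D)/D\in[-1/D,0]$. Hence $0\le\lambda_a\le2m$ and $E\lambda_a\le2/R$. Moreover,
$$\sum_t\xi(X_t)=\phi(X_{t_0})-\phi(X_R)+\sum_t\big(\phi(X_{t+1})-P\phi(X_t)\big). \tag{18}$$
In particular, $|\bar\lambda-(1-\varepsilon)|\le m$ for every $\mathcal T$.

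The $t$-th martingale difference in (18) is the average of the $M_t$ of Lemma 3 over $r\in[t+2,t+D+1]$. For each $r$, apply that lemma to $\mathcal T$ on $[\max(t_0,r-D-1),r)$. The $O(D)$ shortened intervals have $E|N-1|\le3$. The others have $E|N-1|=1/D+2P(N=0)$. By Jensen's inequality and Lemma 5, (18) has second moment $O(1+\eta R/D)=O(\eta/m)$. So $P_1=\sum_t\lambda_{X_t}$ satisfies
$$E(P_1-\bar\lambda)^2\lesssim\eta m. \tag{19}$$

*The weight sits on few slots.* By (18), the formula for $\xi$ away from ticks, and Lemma 5,
$$E\sum_{t:X_t\in\mathcal T}\xi(X_t)\ge\frac{1-O(\varepsilon+\eta)}m .$$
The expected number of terms is at most $1/m$. Since $\xi^2\ge2\xi-1$, the sum $P_2=\sum_t\lambda_{X_t}^2$ satisfies
$$EP_2\ge3m/4,\qquad P_2\le2mP_1. \tag{20}$$

*The budget.* Let $\vartheta=\sum_a(\pi(a)-1/k)_+/R\le1$. Let $x^+_v$ be $1/R$ times the number of slots of $v$ with $\pi(a)>1/k$. The vector
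$$y=x+\frac\vartheta2\Big(x^+-\frac{|x^+|}kx\Big)$$
is nonnegative and has $|y|\le k$.

By (11), outside an $o(1)$ fraction of long windows we have $y(W)=1+z+o(1)$, where $|z|\le\vartheta/2$ and $Ez\ge\vartheta^2/2-o(1)$. For $z\ge-1$,
$$e^{-z}\le1-z+z^2. \tag{21}$$
Hence $\Pi(y)\ge\varrho+\vartheta^2/(4e)-o(1)$, and (10) forces $\vartheta=o(1)$.

There are at most $kR$ slots, and $\sum_a\pi(a)=(1-\varepsilon)R$. So $\sum_a|\pi(a)-1/k|/R\le2\vartheta+\varepsilon$. With $E\lambda_a\le2/R$, this gives
$$E\,\big|\,|\lambda|/k-\bar\lambda\,\big|=o(1). \tag{22}$$

*The value.* In step 4 we have $\sum_vq_v\le|\lambda'|\le k$. Under independent selection, a window is missed with probability $\prod(1-\lambda'_a)$ over its slots. The times $t<R$ past its end carry expected $\lambda$-weight $O(\gamma')$.

Use $1-u\le e^{-u-u^2/2}$ and (22). A long window is then missed with probability at most $Ee^{-1-z}+o(1)$, where
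$$z=\frac{P_1}{\bar\lambda}-1+\frac{P_2}{2\bar\lambda^2}\ge-1 .$$
Since $E[P_1\mid\mathcal T]=\bar\lambda$, (20) gives $Ez\ge m/3$. By (19) and (20), $Ez^2\lesssim\eta m+m^2$. For small $\eta$, (21) bounds the probability of a miss by $(1-m/4)/e+o(1)$.

By (11) and Theorem 1, step 4 has expected value at least $\varrho+m/20$. This exceeds $(\varrho+\gamma)f(S^*)$ when $c_1$ is small. Thus in every case the ratio for $f$ is at least $\varrho+\gamma$, and the ratio for $PV$ is at least $\varrho+\gamma/2$. For positive delays, $\log(\tau+1)\lesssim\log(\min(L,n)+1)$. Otherwise $\tau=n$. □

## 4. Results and Discussion

Table 1 applies Theorems 3 and 4 to standard freshness functions. The exponential and constant functions are the ones used in the experiments of [1].

**Table 1.** Surplus over $1-1/e$ under the DLT model with positive integer delays. In the first two rows, $L$ is assumed large.

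| Freshness function | Half-life $L$ | Achieved surplus | Unique-Games-hard surplus |
|---|---|---|---|
| $1[t\le\Delta]$ | $\Delta+1$ | $\Omega(1/\log^2\Delta)$ | $(\log\Delta)^{-2+o(1)}$ |
| $e^{-\lambda t}$ | $\lceil\ln2/\lambda\rceil$ | $\Omega(1/\log^2(1/\lambda))$ | $(\log(1/\lambda))^{-2+o(1)}$ |
| $(1+t)^{-\alpha}$, $\alpha\ge0$ | $\infty$ | $\Omega(1/\log^2(n+1))$ | every positive constant |

The theorems also give a dichotomy. Assume the Unique Games Conjecture and NP ⊄ BPP, and fix an efficiently computable freshness function. Under the DLT model with positive delays, a constant ratio above $1-1/e$ is achievable if and only if the half-life is finite.

Positive delays are needed for a guarantee in terms of $L$. When all delays are zero, every freshness function acts as a constant. The last row with $\alpha=0$ then applies.

These results concern worst-case approximability. The constant in Theorem 4 is very small and the running time is a large polynomial, so we make no claim of practical advantage over the greedy algorithm.

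## 5. Conclusions

Under the DLT model with positive integer delays, the guarantee $1-1/e$ for TSIM can be improved by $\Omega(1/\log^2(L+1))$, where $L$ is the half-life of the freshness function. For large $L$, Unique Games hardness matches this surplus up to a factor $O((\log\log L)^7)$.

Removing that factor remains open. It is also open whether the surplus $\Omega(1/\log^2n)$ is optimal in terms of the network size, and whether the semidefinite programs can be replaced by a scalable method.
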